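\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbf 1}

\title{Zero-sum Dynkin games under overlapping Poisson constraints:\\ equivalence and sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a zero-sum Dynkin game in which the players' Poisson stopping opportunities are shared, wholly or in part, with the game in which they are independent. Hobson, Liang and Wang characterised when the fully shared and the independent games agree, for semicontinuous functions of a linear diffusion and ties awarded to one of the players. We give a necessary and sufficient condition for a general payoff on ties, in any filtration, with measurable payoffs and with unequal, random signal rates. The condition reveals a new case, in which the games agree although both players wish to stop at the same time. We then determine how far apart the games can be. For equal constant rates, payoffs in $[0,1]$ and ties decided by a coin of any bias, we find the exact set of possible pairs of values. The largest gap is $1/2$ if the maximiser wins ties and $1/(2e)$ if the coin is fair.
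\end{abstract}

\noindent\textbf{Key words.} Zero-sum Dynkin game, Poisson constraint, simultaneous stopping, least supersolution, sharp inequality.

\smallskip
\noindent\textbf{AMS subject classifications.} 60G40, 91A05, 91A15.

\section{Introduction}

In a zero-sum Dynkin game \cite{Dynkin} a maximiser (the \textsc{sup} player) and a minimiser (the \textsc{inf} player) each decide when to stop. The minimiser pays $L_t$ if the maximiser alone stops at $t$, $U_t$ if the minimiser alone stops, and $M_t$ if both do. The classical theory assumes the order condition $L\le M\le U$. Without it the players may need to randomise. Rosenberg, Solan and Vieille \cite{RSV} proved that in discrete time, with integrably bounded payoffs, a value then exists. For unordered payoffs in continuous time see Guo \cite{Guo} and Christensen and Lindensj\"o \cite{CL}, and for diffusion games without integrability see Ekstr\"om and Villeneuve \cite{EV}.

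Following Dupuis and Wang \cite{DW}, one may allow stopping only at the signals of a Poisson process. Games in which one signal process serves both players (the common constraint) are treated by Liang and Sun \cite{LS1} and by Hobson, Liang and Wang \cite{HLW0}. Games in which the players have independent signals (the independent constraint) are treated by Liang and Sun \cite{LS2}, Lempa and Saarinen \cite{LeSa} and Gapeev \cite{Gap}.

The work closest to ours is Hobson, Liang and Wang \cite{HLW}, which compares the values $v^C$ and $v^I$ under the two constraints. There $L_t=e^{-rt}l(X_t)$ and $U_t=e^{-rt}u(X_t)$ for a linear diffusion $X$ and semicontinuous $l$ and $u$, all rates equal one constant, and $M=L$. Given a continuous value function $v$ and a saddle point of hitting times for one of the games, the two games are shown to agree exactly when $v\wedge l\le u$ \cite[Theorems 3.14 and 3.21, Proposition 3.24]{HLW}. For $v=v^C$ this says that the two stopping sets are disjoint. An appendix to that paper covers tie payoffs which lie between $l$ and $u$ and coincide with one of them on each component of $\{l>u\}$. This leaves out even a fair coin toss, and it gives no information on the size of $v^C-v^I$.

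We strengthen this result in two ways. The first is a criterion for a general tie payoff. We allow any filtration, measurable payoffs, and bounded random rates, with any part of the signals shared. Let $Y$ be the value process of such a game. Theorem~\ref{thm:main} states that $Y$ is also the value process under independent signals if and only if, almost everywhere where sharing occurs,
\begin{equation}\label{eq:tie}
\begin{cases}
M\ge L &\text{when } Y<L \text{ and } Y\le U,\\
M\le U &\text{when } Y\ge L \text{ and } Y>U,\\
M+Y=L+U &\text{when } U<Y<L.
\end{cases}
\end{equation}
The existence of the value is proved rather than assumed, and no saddle point is required. For $M=L$, condition \eqref{eq:tie} reduces to $Y\wedge L\le U$. Its last line describes a case which cannot arise for the tie payoffs of \cite{HLW}, and it shows that disjointness of the stopping sets is not necessary in general. For $M=L$ we also prove that $v^C\ge v^I$, and that for a diffusion equality at one starting point forces equality at all of them.

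The second improvement is quantitative. For equal constant rates, payoffs in $[0,1]$ and $M=\theta L+(1-\theta)U$, Theorem~\ref{thm:sharp} identifies the exact range of the pair $(v^I,v^C)$. For $M=L$ the range is
\[
v^I\le v^C\le
\begin{cases}
v^I\bigl(2-\log(2v^I)\bigr), & v^I\le 1/2,\\
1,& v^I\ge 1/2.
\end{cases}
\]
These bounds cannot be improved within the class of diffusion games either. The statement is modelled on the prophet regions of Hill and Kertz \cite{HK}, although here the players in both games are non-anticipating.

Our tools have familiar origins. Backward stochastic differential equations (BSDEs) for Poisson games appear in \cite{LS1,LS2,HLW}, and the use of a one-shot matrix game goes back to Shapley \cite{Sh}. Lange and Ralph \cite{LR} use sub- and supersolutions to treat one-player Poisson stopping with measurable rewards. The comparison rests on two further observations. The difference between the drivers of the two games is monotone in the value, and an explicit concave function turns solutions for one game into supersolutions for the other.

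Section~\ref{sec:setup} defines the games and states the existence theorem. Section~\ref{sec:equiv} contains the equivalence results and Section~\ref{sec:sharp} the sharp bounds. Section~\ref{sec:ex} gives two examples. The existence theorem is proved in Section~\ref{sec:exist}, and the results on saddle points in the appendix.

\section{Setup}\label{sec:setup}

Let $\mathbb G=(\G_t)_{t\ge0}$ be a filtration satisfying the usual conditions. The payoffs $L,U,M$ are $\mathbb G$-progressive processes with values in $[0,\infty)$; any discounting is included in them. If nobody stops, the payoff is an integrable $\G_\infty$-measurable variable $\xi\ge0$. We write $\xi_t=\E[\xi\mid\G_t]$. The following assumption is in force throughout. It holds automatically if $M\le L\vee U$.

\begin{assumption}\label{ass}
Either $\xi=0$, or $\kappa:=\E[\sup_t(M_t-L_t\vee U_t)^+]<\infty$.
\end{assumption}

Fix $\Lambda>0$. Let $(T_n,K_n)_{n\ge1}$, with $T_1<T_2<\cdots$, be the atoms of a unit-rate Poisson random measure on $\R_+\times[0,\Lambda]$ which is independent of $\G_\infty$. Let $\mathbb F$ be the augmented filtration generated by $\mathbb G$ and this measure. Then $\mathbb G$-martingales are $\mathbb F$-martingales and the measure has $\mathbb F$-compensator $dt\,dk$. Any larger filtration with these two properties would do equally well.

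The abbreviation a.e.\ refers to $dt\otimes d\Prob$. By independence, almost surely no $T_n$ falls in a given $\mathbb G$-progressive null set. Hence payoffs matter only up to null sets, and a c\`adl\`ag $\mathbb G$-adapted process does not jump at any $T_n$. Since a progressive process agrees a.e.\ with a predictable one, the compensation formula applies to $\mathbb G$-progressive integrands.

Each player has a \emph{window}, a possibly empty subinterval of $[0,\Lambda]$ with $\mathbb G$-progressive endpoints, and receives a signal at $T_n$ if $K_n$ lies in that window. The windows of the \textsc{sup} and \textsc{inf} players have lengths $\lambda_t$ and $\mu_t$, where $\lambda+\mu\le\Lambda$. The length $c_t$ of their intersection is the \emph{overlap}. It is the rate of shared signals, and it can be any progressive process with $0\le c\le\lambda\wedge\mu$. When $\lambda=\mu$ is constant, $c=\lambda$ is the common constraint and $c=0$ is the independent constraint. In these two cases we also use the superscripts $C$ and $I$.

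A strategy of the \textsc{sup} player is a sequence $p=(p_n)$ of $\mathcal F_{T_n}$-measurable stopping probabilities, with $p_n=0$ unless that player is signalled at $T_n$. Strategies $q$ of the \textsc{inf} player are defined likewise. Put
\[
S_t=\prod_{T_n\le t}(1-p_n)(1-q_n),\qquad
R_t=\sum_{T_n\le t}S_{T_n-}\bigl[p_nq_nM_{T_n}+p_n(1-q_n)L_{T_n}+(1-p_n)q_nU_{T_n}\bigr].
\]
The expected payoff is $J^c(p,q)=\E[R_\infty+S_\infty\xi]$. The game has value $v^c$ if $\sup_p\inf_qJ^c=\inf_q\sup_pJ^c=v^c$. Pure strategies, those with values in $\{0,1\}$, are the constrained stopping times of \cite{HLW}. Every strategy is a mixture of pure ones, so a saddle point among pure strategies remains one here.

The gain at a signal, relative to a continuation value $y$, is
\[
\phi_t(p,q,y)=pq(M_t-y)+p(1-q)(L_t-y)+(1-p)q(U_t-y).
\]
According as the signal goes to the \textsc{sup} player only, to the \textsc{inf} player only, or to both, this one-shot game has value
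\[
h^1_t(y)=(L_t-y)^+,\qquad h^2_t(y)=-(y-U_t)^+,\qquad h^3_t(y)=\max_{p\in[0,1]}\min_{q\in[0,1]}\phi_t(p,q,y).
\]
Each $h^i$ is nonincreasing in $y$, while $y+h^i(y)$ is nondecreasing, and is nonnegative for $y\ge0$. With $\Delta=h^3-h^1-h^2$, define
\begin{equation}\label{eq:driver}
f^c=(\lambda-c)h^1+(\mu-c)h^2+ch^3=f^0+c\Delta .
\end{equation}
Since $h^2\le h^3\le h^1$ and $h^2\le0\le h^1$, we have $\mu h^2\le f^c\le\lambda h^1$.

By a \emph{driver} we mean a progressive function $f_t(y)$, nonincreasing in $y$, such that $F_t(y)=f_t(y)+\Lambda y$ is nonnegative and nondecreasing on $[0,\infty)$. Thus $f^c$, $\lambda h^1$ and $\mu h^2$ are drivers. A nonnegative c\`adl\`ag $\mathbb G$-adapted process $Y$ is a \emph{solution} (\emph{supersolution}, \emph{subsolution}) for $f$ if
\begin{equation}\label{eq:sol}
e^{-\Lambda t}Y_t+\int_0^te^{-\Lambda s}F_s(Y_s)\,ds
\end{equation}
is a martingale (supermartingale, submartingale). By the product rule, $Y+\int f(Y)\,ds$ then has the same property locally, so this is a form of the BSDE with driver $f$. Conversely, because \eqref{eq:sol} is nonnegative, $Y\ge0$ is a supersolution whenever $\E Y_0<\infty$ and $Y+\int f(Y)\,ds$ is a local supermartingale. A supersolution $Y$ for $f$ is also one for any driver $\tilde f$ with $\tilde f(Y)\le f(Y)$ a.e.

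\begin{lemma}\label{lem:comp}
Let $V$ be a subsolution and $W$ a supersolution for the same driver.
\begin{enumerate}
\item[(a)] If $V_T\le W_T$, then $V\le W$ on $[0,T]$. The same holds on any interval $[t_0,T]$.
\item[(b)] If $V\le W$ and $\E V_0=\E W_0$, then $V=W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $F$ is nondecreasing and $\Lambda$-Lipschitz. Hence the bounded function $d(t)=e^{-\Lambda t}\E(V_t-W_t)^+$ satisfies $d(t)\le\Lambda\int_t^Td(s)\,ds$, and Gronwall's lemma gives $d=0$.

(b) Since $F(W)\ge F(V)$, the process $e^{-\Lambda t}(W_t-V_t)$ is a nonnegative supermartingale. Its initial mean is zero.
\end{proof}

The next theorem is proved in Section~\ref{sec:exist}. The process $Q$ in it encodes the condition at infinity. It does not depend on $\lambda$ or $c$, and it vanishes if $\xi=0$.

\begin{theorem}\label{thm:exist}
The driver $\mu h^2$ has a largest solution $Q$ satisfying $Q_t\le\xi_t$ for all $t$. For each overlap $c$ the game has a value $v^c\in[0,\infty]$, which is finite if and only if $f^c$ has a supersolution dominating $Q$. In that case there is a least such supersolution $Y^c$. It is a solution, and $v^c=\E Y^c_0$.

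If $L\wedge U\le M\le L\vee U$, the game has the same value in pure strategies.
\end{theorem}

We call $Y^c$ the \emph{value process}. Its construction runs backwards in time, so its restriction to $[t,\infty)$ is the value process of the game started at $t$. An identity such as $Y^0=Y^c$ includes the assertion that both values are finite.

Some results use the integrability condition
\begin{equation}\label{eq:dom}
\E\bigl[\sup_t(L_t\vee U_t\vee M_t)\bigr]<\infty .
\end{equation}
Under \eqref{eq:dom} there is a uniformly integrable martingale $Z$ with $L,U,M\le Z$ a.e.\ and $\xi\le Z_\infty$. The \emph{mirror game} is obtained by exchanging the windows and taking
\[
(\hat L,\hat U,\hat M,\hat\xi)=(Z-U,\;Z-L,\;Z-M,\;Z_\infty-\xi).
\]
It satisfies Assumption~\ref{ass}, since $\hat M-\hat L\vee\hat U=L\wedge U-M$. Optional sampling gives $\hat J^c(q,p)=\E Z_0-J^c(p,q)$, and clearly $\hat\phi(q,p,Z-y)=-\phi(p,q,y)$. Therefore
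\begin{equation}\label{eq:mirror}
\hat v^c=\E Z_0-v^c,\qquad \hat f^c_t(Z_t-y)=-f^c_t(y).
\end{equation}

\section{Equivalence of the games with shared and independent signals}\label{sec:equiv}

\subsection{From shared signals to independent signals}

We first study $\Delta$ at a fixed $(t,\omega)$. Write
\[
w(y)=y+h^3(y),\qquad k(y)=y+h^1(y)+h^2(y)=(L-y)^++y\wedge U,
\]
so that $\Delta=w-k$. Here $w(y)$ is the value of the matrix game with rows $(M,L)$ and $(U,y)$. Considering pure actions gives
\begin{equation}\label{eq:w}
\max(M\wedge L,\,U\wedge y)\le w(y)\le\min(M\vee U,\,L\vee y).
\end{equation}

\begin{lemma}\label{lem:delta}
\leavevmode
\begin{enumerate}
\item[(a)] $\Delta$ is nondecreasing in $y$.
\item[(b)] $\Delta(y)=0$ if and only if \eqref{eq:tie} holds with $Y=y$. In that case $(\1_{\{y<L\}},\1_{\{y>U\}})$ is a saddle point of $\phi(\cdot,\cdot,y)$.
\item[(c)] If $M\ge L$, then $\Delta(y)\ge(y\wedge L-U)^+$, with equality if $M=L$. If $M\le U$, then $\Delta\le0$.
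\end{enumerate}
\end{lemma}

\begin{proof}
If $L\le y\le U$, then $w=k=y$ by \eqref{eq:w}. At any other $y$, the function $-h^1-h^2$ has slope at least $1$ and $h^3$ has slope at least $-1$. As $\Delta$ is Lipschitz, (a) follows.

For (b) three cases remain. Suppose $y<L$ and $y\le U$, so that $k=L$. If $M\ge L$, then $w=L$ by \eqref{eq:w}. If $w=L$, an optimal $p$ satisfies $pL+(1-p)y\ge L$, so $p=1$ and then $M\ge L$. The case $y\ge L$, $y>U$ is symmetric. If $U<y<L$, then $w=(M\wedge L)\vee U$ by \eqref{eq:w}, while $k=L+U-y$ lies in $(U,L)$. So $w=k$ exactly when $M=L+U-y$, and then $U<M<L$. In each case the inequalities obtained say that the stated pair is a saddle point.

For (c), if $M\ge L$ then \eqref{eq:w} gives $w\ge L\vee(U\wedge y)$, with equality if $M=L$. Treating $y\le U$ and $y>U$ separately shows that $L\vee(U\wedge y)-k=(y\wedge L-U)^+$. If $M\le U$, then $w\le U\wedge(L\vee y)\le k$.
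\end{proof}

We say that a process $Y$ \emph{satisfies the tie condition} if \eqref{eq:tie} holds a.e.\ on $\{c>0\}$. By the lemma this means $c\Delta(Y)=0$ a.e. For $M=L$ it means $Y\wedge L\le U$ a.e.\ on $\{c>0\}$.

\begin{theorem}\label{thm:main}
Suppose that $v^c<\infty$. Then the following are equivalent.
\begin{enumerate}
\item $Y^c$ satisfies the tie condition.
\item $Y^0=Y^c$.
\item $Y^b=Y^c$ for every overlap $b$ with $0\le b\le c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1 and let $b\le c$. By \eqref{eq:driver}, $Y^c$ is a solution for $f^b$, and it dominates $Q$. Theorem~\ref{thm:exist} gives $v^b<\infty$ and $Y^b\le Y^c$. By Lemma~\ref{lem:delta}(a),
\[
f^c(Y^b)-f^b(Y^b)=(c-b)\Delta(Y^b)\le(c-b)\Delta(Y^c)=0\quad\text{a.e.}
\]
Thus $Y^b$ is a supersolution for $f^c$ dominating $Q$, and $Y^c\le Y^b$. This proves 3.

Clearly 3 implies 2. Under 2, the same process is a solution for $f^c$ and for $f^0$. Subtracting the two martingales \eqref{eq:sol} shows that $\int_0^te^{-\Lambda s}c_s\Delta_s(Y^c_s)\,ds$ is a continuous martingale of finite variation. It therefore vanishes, which is 1.
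\end{proof}

When ties always favour the same player, it is enough to compare two numbers.

\begin{proposition}\label{prop:order}
If $M\ge L$ a.e.\ on $\{c>0\}$, then $v^0\le v^c$. If $M\le U$ a.e.\ on $\{c>0\}$, then $v^c\le v^0$. In either case, $v^c=v^0<\infty$ implies $Y^c=Y^0$.
\end{proposition}

\begin{proof}
In the first case $f^0\le f^c$ by Lemma~\ref{lem:delta}(c), and we may assume $v^c<\infty$. Then $Y^c$ is a supersolution for $f^0$, so $Y^0\le Y^c$. Lemma~\ref{lem:comp}(b) gives the statement on equality. In the second case exchange $0$ and $c$.
\end{proof}

\subsection{From independent signals to shared signals}

The tie condition can also be tested on $Y^0$. This direction needs an extra hypothesis, as Section~\ref{ssec:counter} shows.

\begin{theorem}\label{thm:converse}
Suppose that $v^0<\infty$, and that either \eqref{eq:dom} holds or $M\ge L$ a.e.\ on $\{c>0\}$. Then $Y^c=Y^0$ if and only if $Y^0$ satisfies the tie condition.
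\end{theorem}

\begin{proof}
Necessity is part of Theorem~\ref{thm:main}. Suppose that $Y^0$ satisfies the tie condition. Then it is a solution for $f^c$, so $v^c<\infty$ and $Y^c\le Y^0$. By Lemma~\ref{lem:comp}(b) it remains to prove $v^c\ge v^0$. When $M\ge L$ this is Proposition~\ref{prop:order}.

Under \eqref{eq:dom}, let $\hat Q$ be the process $Q$ of the mirror game. It is a solution for $\lambda\hat h^2$, and $\hat h^2(y)=-h^1(Z-y)$. Hence $Z-\hat Q$ is a supersolution for $\lambda h^1$, and so for $f^0$. Also $Z_t-\hat Q_t\ge\xi_t\ge Q_t$. It follows that $Y^0\le Z-\hat Q$, that is, $Z-Y^0\ge\hat Q$. By \eqref{eq:mirror}, $Z-Y^0$ is a supersolution for $\hat f^c$. Theorem~\ref{thm:exist} for the mirror game now gives $\E Z_0-v^c=\hat v^c\le\E Z_0-v^0$.
\end{proof}

\subsection{Saddle points}

Suppose that the conditions of Theorem~\ref{thm:main} hold. Write $Y=Y^c$, $A=\{Y<L\}$ and $B=\{Y>U\}$. Let $\tau_A$ be the first signal of the \textsc{sup} player in $A$, and $\sigma_B$ the first signal of the \textsc{inf} player in $B$. The following result is proved in the appendix.

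\begin{theorem}\label{thm:saddle}
Each of the following implies that $(\tau_A,\sigma_B)$ is a saddle point for every overlap $b\le c$.
\begin{enumerate}
\item[(a)] It is a saddle point for the overlap $c$.
\item[(b)] It is a saddle point for the overlap $0$, and $A\cap B$ is null.
\item[(c)] Condition \eqref{eq:dom} holds, and $L_t,U_t,M_t\to\xi$ a.s.\ as $t\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{The common and the independent constraint}

In this subsection $\lambda=\mu>0$ is constant. Let $X$ be a conservative regular diffusion on an open interval, with shift operators $\vartheta_t$, and let $r\ge0$. Take $(L_t,U_t,M_t)=e^{-rt}(l,u,m)(X_t)$ with $l,u,m$ nonnegative and Borel. Let $\xi=e^{-rt}\xi\circ\vartheta_t$ for all $t$, as is the case for $\xi=0$ or $\xi=\lim_tL_t$. We impose the standing assumptions under each initial law $\Prob^x$.

\begin{corollary}\label{cor:markov}
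Suppose that $v^C$ is finite. Then $v^C\equiv v^I$ if and only if $(l,u,m,v^C)$ satisfies \eqref{eq:tie} outside a null set of the speed measure. If $m=l$, the following are equivalent.
\begin{enumerate}
\item $v^C(x)=v^I(x)$ for some $x$.
\item $v^C(x)=v^I(x)$ for every $x$.
\item $v^C\wedge l\le u$ outside a null set of the speed measure.
\item $v^I\wedge l\le u$ outside a null set of the speed measure.
\end{enumerate}
If $m=l$ and these fail, then $v^C>v^I$ everywhere.
\end{corollary}

\begin{proof}
Section~\ref{sec:exist} builds the value processes from $\xi_t=e^{-rt}\E^{X_t}\xi$ by monotone Picard iteration and monotone limits. By the Markov property every iterate with horizon $T$ has the form $e^{-rt}g(T-t,X_t)$ with $g$ Borel. Hence $Y_t=e^{-rt}v(X_t)$ a.s.\ for each $t$, in both games. The diffusion has a strictly positive transition density with respect to its speed measure \cite[Chapter II]{BS}. So for every $x$ and every Borel set $E$, the set $\{X_t\in E\}$ is $dt\otimes d\Prob^x$-null exactly when $E$ has speed measure zero. Now apply Theorems~\ref{thm:main} and~\ref{thm:converse} and Proposition~\ref{prop:order}.
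\end{proof}

If $v$ is continuous, $l$ is lower semicontinuous and $u$ is upper semicontinuous, then $\{v\wedge l>u\}$ is open, and is null only if it is empty. Corollary~\ref{cor:markov} and Theorem~\ref{thm:saddle}(a),(b) thus recover the criterion of \cite{HLW} and its transfer of saddle points in both directions.

\begin{remark}
Theorem 3.21 of \cite{HLW} lists one more equivalent statement, that the pair of hitting times built from $v^I$ has the same expected payoff under both constraints. We omit it because it is weaker than the others. It holds whenever the two stopping sets are disjoint \cite[Corollary 3.18]{HLW}, which includes the example of \cite[Section 4.2]{HLW}, where $v^C\ne v^I$.
\end{remark}

We return to a general filtration. At high rates the order condition itself is necessary.

\begin{corollary}
Let $M=L$. If $v^C=v^I<\infty$ along a sequence of rates $\lambda_n\to\infty$, then $L\le U$ a.e. In that case $v^C=v^I$ for every rate.
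\end{corollary}

\begin{proof}
Let $Y^{(n)}$ be the value process under the common constraint with rate $\lambda_n$. Its driver is at least $\lambda_n(L-y)$. So $e^{-\lambda_nt}Y^{(n)}_t+\int_0^t\lambda_ne^{-\lambda_ns}L_s\,ds$ is a nonnegative local supermartingale, and
\[
Y^{(n)}_t\ge\E\Bigl[\int_t^\infty\lambda_ne^{-\lambda_n(s-t)}L_s\,ds\Bigm|\G_t\Bigr].
\]
Lebesgue's differentiation theorem, applied to truncations of $L$, and the conditional Fatou lemma give $\liminf_nY^{(n)}\ge L$ a.e. But $Y^{(n)}\wedge L\le U$ a.e.\ by Proposition~\ref{prop:order} and Theorem~\ref{thm:main}. Hence $L\le U$ a.e., and then $\Delta\equiv0$.
\end{proof}

\section{Sharp bounds between the two values}\label{sec:sharp}

In this section $\lambda=\mu>0$ is constant, and $L,U,M,\xi$ take values in $[0,1]$. The constant $1$ is then a supersolution dominating $Q$, so $Y^C,Y^I\le1$.

We define a function $\Phi_\theta$ on $[0,1]$, with $\Phi_\theta(0)=0$. For $0\le\theta\le\frac12$ put $y_\theta=1$ and
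\[
\Phi_\theta(y)=y-\theta y\log y .
\]
For $\frac12<\theta\le1$ put $y_\theta=\frac12\bigl(1+(1-\theta)^2/\theta^2\bigr)$ and
\[
\Phi_\theta(y)=
\begin{cases}
\theta y\bigl(2+\log(y_\theta/y)\bigr),& y\le y_\theta,\\
\theta+(1-\theta)\sqrt{2y-1},& y\ge y_\theta .
\end{cases}
\]
The function $\Phi_\theta$ is continuous and concave with $\Phi_\theta(1)=1$, so $\Phi_\theta(y)\ge y$. Its left derivative $\beta$ at $y\in(0,1]$ is at least $\theta$ if $y\le y_\theta$, and at most $\theta$ if $y>y_\theta$. Direct differentiation gives
\begin{equation}\label{eq:ode}
\beta\ge1-\theta,\qquad \Phi_\theta(y)-\beta y=\theta y+(\theta-\beta)^+(1-y).
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\theta\in[0,1]$ and $M=\theta L+(1-\theta)U$. Then
\begin{equation}\label{eq:region}
1-\Phi_{1-\theta}(1-v^I)\le v^C\le\Phi_\theta(v^I).
\end{equation}
For each $\lambda>0$, every pair in $[0,1]^2$ satisfying \eqref{eq:region} is the pair $(v^I,v^C)$ of some such game. The upper bound holds more generally whenever $M\le U+\theta(L-U)^+$.
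\end{theorem}

\begin{proof}
\emph{Step 1: a pointwise inequality.} Assume $M\le U+\theta(L-U)^+$. Fix $\varepsilon\in(0,\frac12)$. Let $\Psi:\R\to\R$ equal $\Phi_\theta$ on $[\varepsilon,1]$ and be continued along the tangents at $\varepsilon$ and $1$. Then $\Psi$ is concave and Lipschitz, and $\Psi(x)\ge x$ on $[0,1]$. Take $y\in[0,1]$, put $z=\Psi(y)$, and let $\beta$ be the left derivative of $\Psi$ at $y$. By \eqref{eq:ode},
\begin{equation}\label{eq:psi}
\beta\ge1-\theta,\qquad z-\beta y\ge\theta y+(\theta-\beta)^+(1-y).
\end{equation}
(For $y<\varepsilon$ we have $\beta\ge\theta$ and $z-\beta y=\theta\varepsilon$.) We claim that
\begin{equation}\label{eq:key}
h^3(z)\le\beta\bigl(h^1(y)+h^2(y)\bigr).
\end{equation}
The tangent $\ell(x)=z+\beta(x-y)$ is nondecreasing, and $\ell(x)\ge\Psi(x)\ge x$ on $[0,1]$. The claim reads $w(z)\le\ell(k(y))$. We use the upper bound in \eqref{eq:w} in three cases.

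If $y\le U$, then $k(y)=L\vee y$, and $w(z)\le L\vee z\le\ell(L)\vee\ell(y)=\ell(k(y))$.

If $L\le U<y$, then $k(y)=U$ and $M\le U$, so $w(z)\le U\le\ell(U)$.

If $U<y$ and $U<L$, then $k(y)=U+(L-y)^+$ and $w(z)\le M\vee U\le\theta L+(1-\theta)U$. By \eqref{eq:psi} and $(L-y)^+\le1-y$,
\begin{align*}
\ell(k(y))&=z-\beta y+\beta(L-y)^++\beta U\\
&\ge\theta y+\bigl((\theta-\beta)^++\beta\bigr)(L-y)^++(1-\theta)U\ \ge\ \theta L+(1-\theta)U .
\end{align*}
This proves \eqref{eq:key}.

\emph{Step 2: the bounds.} For a concave $\Psi$ with left derivative $\Psi'$ and a semimartingale $Y$, the process $\Psi(Y)-\int\Psi'(Y_-)\,dY$ is nonincreasing \cite[Theorem IV.66]{Pr}. Hence
\[
\Psi(Y^I_t)+\int_0^t\Psi'(Y^I_s)\,\lambda\,(h^1_s+h^2_s)(Y^I_s)\,ds
\]
is a local supermartingale. By \eqref{eq:key}, $\Psi(Y^I)$ is a supersolution for $f^C=\lambda h^3$. Moreover $\Psi(Y^I)\ge Y^I\ge Q$. Theorem~\ref{thm:exist} and Jensen's inequality give $v^C\le\E\Psi(Y^I_0)\le\Psi(v^I)$. Letting $\varepsilon\downarrow0$ proves the upper bound.

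If $M=\theta L+(1-\theta)U$, the mirror game with $Z\equiv1$ has $\hat M=(1-\theta)\hat L+\theta\hat U$ and values $1-v^I$ and $1-v^C$. Its upper bound is the lower bound in \eqref{eq:region}.

\emph{Step 3: attainment.} Constant payoffs give $(0,0)$ and $(1,1)$. Fix $y\in(0,1)$ and take $\xi=0$. Define a continuous nondecreasing function $x$ with $x(0)=y$, together with deterministic payoffs, by
\[
\begin{array}{lll}
\dot x=\lambda x, & (L_t,U_t)=(x(t),0), & \text{while } x(t)<y_\theta,\\[2pt]
\dot x=\lambda(2x-1), & (L_t,U_t)=(1,0), & \text{while } y_\theta\le x(t)<1,\\[2pt]
\dot x=0, & (L_t,U_t)=(1,1), & \text{once } x(t)=1 .
\end{array}
\]
Some of these phases may be absent. In each phase $-\dot x=f^I(x)$. Since $U\le M\le L$, \eqref{eq:w} gives $f^C(z)=\lambda(M-z)$. The function $z=\Phi_\theta(x)$ satisfies $\dot z=\lambda(z-\theta x)$ in the first phase, $\dot z=\lambda(z-\theta)$ in the second, and $z=1$ in the third. Thus $-\dot z=f^C(z)$.

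The value processes are deterministic by their construction. Because $L\ge U$, both drivers have slope at most $-\lambda$. Two distinct deterministic solutions therefore separate exponentially, and at most one stays in $[0,1]$. Hence $Y^I=x$ and $Y^C=z$, so that $(v^I,v^C)=(y,\Phi_\theta(y))$.

The mirror images of these games, built with $1-\theta$ in place of $\theta$, attain the lower boundary. Finally, let a $\G_0$-measurable coin choose between the upper and the lower extremal game with the same $v^I$. The values are averaged, and varying the bias of the coin gives every intermediate pair.
\end{proof}

Maximising $\Phi_1(y)-y$ and $\Phi_{1/2}(y)-y$, and using the mirror game, gives the following constants.

\begin{corollary}
If $L\wedge U\le M\le L\vee U$, then $|v^C-v^I|\le\frac12$, and this bound is attained with $M=L$. If $M=\frac12(L+U)$, then $|v^C-v^I|\le\frac1{2e}$, and this bound is attained too. For both tie rules the ratio $v^C/v^I$ can be arbitrarily large.
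\end{corollary}

\begin{remark}
The bounds \eqref{eq:region} are also best possible for discounted diffusion games. Take one of the deterministic extremal games. By the uniqueness argument in Step 3, its values are unchanged if we set $\xi=0$. Extend its payoffs by zero to negative times and call the resulting piecewise continuous functions $l\ge u$. Put $X_t=t+\varepsilon W_t$ for a Brownian motion $W$, and let $(L',U')_t=e^{-\varepsilon t}(l,u)(X_t)$, with the same tie rule. The new drivers again have slope at most $-\lambda$. The formula for convex functions used in Step 2, applied to $e^{-\lambda t}|Y_t-Y'_t|$, shows that each value changes by at most
\[
\lambda\,\E\int_0^\infty e^{-\lambda t}\bigl(|L_t-L'_t|+|U_t-U'_t|\bigr)\,dt .
\]
This tends to zero with $\varepsilon$ by dominated convergence.
\end{remark}

\section{An example and a counterexample}\label{sec:ex}

\subsection{Equivalence with overlapping stopping sets}

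Take $\lambda=\mu=1$, $\xi=0$ and $(L_t,U_t,M_t)=e^{-t}(3,0,2)$. This corresponds to the \textsc{sup} player winning a tie with probability $2/3$. Then $f^C(y)=M-y$ and $Y^C_t=e^{-t}$. We have $U<Y^C<L$ and $M+Y^C=L+U$. By Theorems~\ref{thm:main} and~\ref{thm:saddle}(c), the value is $1$ for every overlap, and it is optimal for each player to stop at their first signal. The games agree although both stopping sets are the whole space.

A suitable tie payoff always exists. Let the rates, the overlap, $L$ and $U$ be arbitrary, with $\E\sup_t(L_t\vee U_t)<\infty$. The process $Y^0$ does not depend on $M$. The choice
\[
M=L+U-\operatorname{median}(L,U,Y^0)
\]
lies between $L$ and $U$ and satisfies \eqref{eq:tie} with $Y=Y^0$. By Theorem~\ref{thm:converse} it gives $Y^c=Y^0$.

\subsection{The two directions are not symmetric}\label{ssec:counter}

Take $\lambda=\mu=1$, $\xi=0$ and $(L_t,U_t,M_t)=(e^t+2,0,1)$. Here $f^C(y)=1-y$, so $Y^C\equiv1$. The function $e^t+1$ is a solution for $f^I$, so $Y^I_t\le e^t+1<L_t$. Therefore $Y^I$ solves $-\dot y=L-2y$, and $Y^I_t=e^t+1+ae^{2t}$ with $a\le0$. Nonnegativity forces $a=0$. Thus $U<Y^I<L$ and $M+Y^I=L+U$, so $Y^I$ satisfies the tie condition. Nevertheless $v^I=2$ and $v^C=1$. The extra hypothesis in Theorem~\ref{thm:converse} cannot simply be dropped.

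\section{Existence of the value}\label{sec:exist}

This section proves Theorem~\ref{thm:exist}. From the earlier sections it uses only the definitions, Lemma~\ref{lem:comp} and the elementary bounds \eqref{eq:w}.

\subsection{Construction of solutions}

\begin{lemma}\label{lem:finite}
Let $f$ be a driver with $\E\int_0^Tf_s(0)\,ds<\infty$ for all $T$.
\begin{enumerate}
\item[(a)] For each integrable $\G_T$-measurable $\zeta\ge0$ there is a unique solution on $[0,T]$ with terminal value $\zeta$.
\item[(b)] For integers $T$, let $Y^T$ be a solution on $[0,T]$. If $Y^T$ is monotone in $T$ and $\sup_T\E Y^T_0<\infty$, then $\lim_TY^T$ has a modification which is a solution on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the monotone map
\[
Y\longmapsto\E\Bigl[e^{-\Lambda(T-t)}\zeta+\int_t^Te^{-\Lambda(s-t)}F_s(Y_s)\,ds\Bigm|\G_t\Bigr]
\]
on the nonnegative progressive elements of $L^1([0,T]\times\Omega)$. By Fubini's theorem it is a contraction with constant $1-e^{-\Lambda T}$. The iterates started from $0$ increase to its fixed point, whose c\`adl\`ag version is the solution.

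(b) The associated martingales \eqref{eq:sol} are nonnegative and monotone in $T$, with bounded means. They converge in $L^1$ to a martingale, of which we take a c\`adl\`ag version. The integrals converge by monotone or dominated convergence.
\end{proof}

\begin{lemma}\label{lem:Q}
The driver $\mu h^2$ has a solution $Q\le\xi_\cdot$ which dominates every subsolution bounded by $\xi_\cdot$. It converges a.s.\ to a limit $Q_\infty\le\xi$. For each $\varepsilon>0$,
\[
Q_\infty=\xi\quad\text{a.s.\ on }\Bigl\{\int_0^\infty\mu_t\1_{\{U_t\le Q_t+\varepsilon\}}\,dt<\infty\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $Q^T$ be the solution on $[0,T]$ with terminal value $\xi_T$. Since $h^2\le0$, the martingale $\xi_\cdot$ is a supersolution. By Lemma~\ref{lem:comp}(a), $Q^T$ is bounded by $\xi_\cdot$, decreases with $T$, and dominates every subsolution bounded by $\xi_\cdot$. Let $Q$ be the limit given by Lemma~\ref{lem:finite}(b). It is a local submartingale between $0$ and $\xi_\cdot$. Hence it converges, and $Q_t\le\E[Q_\infty\mid\G_t]$.

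Put $\gamma=\mu\1_{\{U\le Q+\varepsilon\}}$ and
\[
D_t=\E\Bigl[e^{-\int_t^\infty\gamma_s\,ds}\bigl((\xi-Q_\infty)\wedge\varepsilon\bigr)\Bigm|\G_t\Bigr].
\]
Then $0\le D\le\varepsilon$, the process $D-\int\gamma D\,ds$ is a martingale, and $Q+D\le\xi_\cdot$. Moreover
\[
\mu(Q+D-U)^+\le\mu(Q-U)^++\gamma D,
\]
because the left side vanishes where $U>Q+\varepsilon$. So $Q+D$ is a subsolution; the bound by $\xi_\cdot$ removes the need for localisation. Maximality of $Q$ gives $D_0=0$, which is the last assertion.
\end{proof}

\subsection{Verification}

Fix strategies $p,q$ and a process $V$. Let $H_n$ be $h^1$, $h^2$ or $h^3$ evaluated at $(T_n,V_{T_n})$, according to who is signalled at $T_n$, and let $H_n=0$ if nobody is. Put
\[
e_n=\phi_{T_n}(p_n,q_n,V_{T_n})-H_n .
\]
Call a strategy \emph{$V$-greedy} if at each signal it uses an optimal action of the corresponding one-shot game with continuation value $V_{T_n}$. Such strategies exist, since the smallest optimal action is a Borel function of $(L,U,M,V)$. They can be taken pure if $M$ lies between $L$ and $U$, because the two sides of \eqref{eq:w} then agree. If $p$ is $V$-greedy, then $e_n\ge0$ for every $q$. If $q$ is $V$-greedy, then $e_n\le0$ for every $p$.

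\begin{lemma}\label{lem:ver}
\leavevmode
\begin{enumerate}
\item[(a)] Let $V$ be a supersolution for $f^c$ with $\liminf_tV_t\ge\xi$ a.s.\ on $\{S_\infty>0\}$. Then
\[
J^c(p,q)\le\E V_0+\E\sum_nS_{T_n-}e_n^+ .
\]
\item[(b)] Let $V$ be a subsolution for $f^c$ which is dominated by a uniformly integrable martingale and has $\limsup_tV_t\le\xi$ a.s. If $p$ is $V$-greedy, then $J^c(p,q)\ge\E V_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V$ does not jump at the times $T_n$, the product rule gives
\[
R_t+S_tV_t=V_0+\int_0^tS_{s-}\,dV_s+\sum_{T_n\le t}S_{T_n-}\phi_{T_n}(p_n,q_n,V_{T_n})
=V_0+N_t+\sum_{T_n\le t}S_{T_n-}e_n,
\]
where
\[
N_t=\int_0^tS_{s-}\bigl(dV_s+f^c_s(V_s)\,ds\bigr)+\Bigl(\sum_{T_n\le t}S_{T_n-}H_n-\int_0^tS_{s-}f^c_s(V_s)\,ds\Bigr).
\]
The last bracket is an $\mathbb F$-local martingale by the compensation formula. The formula applies because, evaluated at $V$,
\[
(\lambda-c)|h^1|+(\mu-c)|h^2|+c|h^3|\le F(V)+\Lambda V,
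\]
which is integrable on bounded time intervals. So $N$ is a local supermartingale in (a) and a local submartingale in (b).

Take expectations at bounded localising times $\rho_j\uparrow\infty$. In (a), Fatou's lemma applied to $R_{\rho_j}+S_{\rho_j}V_{\rho_j}\ge0$ gives the result. In (b) we obtain $\E V_0\le\E R_\infty+\E[S_{\rho_j}V_{\rho_j}]$. By uniform integrability, the upper limit of the last term is at most $\E[S_\infty\xi]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The process $Q$ is given by Lemma~\ref{lem:Q}. Suppose first that $\E\int_0^Tf^c_t(0)\,dt=\infty$ for some $T$. There is then no supersolution, since $F(y)\ge f^c(0)$. A $0$-greedy strategy of the \textsc{sup} player earns at least $\E\int_0^\infty e^{-\Lambda t}f^c_t(0)\,dt=\infty$ from $T_1$ alone, so $v^c=\infty$. From now on we may assume that Lemma~\ref{lem:finite} applies to $f^c$.

\emph{Step 1: the \textsc{sup} player.} Since $f^c\ge\mu h^2$, the process $Q$ is a subsolution for $f^c$. For an integer $T$, let $Y^T$ be the solution for $f^c$ on $[0,T]$ with terminal value $Q_T$, and set $Y^T=Q$ after $T$. By Lemma~\ref{lem:comp}(a), $Y^T\ge Q$, the sequence $Y^T$ increases, and every supersolution dominating $Q$ dominates each $Y^T$.

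The process $Y^T$ is a subsolution on $[0,\infty)$ with limit $Q_\infty\le\xi$. It is dominated by the martingale closed by $\xi+\int_0^TF_s(Y^T_s)\,ds$. By Lemma~\ref{lem:ver}(b),
\begin{equation}\label{eq:guarantee}
\inf_qJ^c(p,q)\ge\E Y^T_0\qquad\text{for every $Y^T$-greedy }p .
\end{equation}
If $\sup_T\E Y^T_0=\infty$, then $v^c=\infty$ and no supersolution dominates $Q$. Otherwise $Y=\lim_TY^T$ is a solution by Lemma~\ref{lem:finite}(b). It is the least supersolution dominating $Q$, and the lower value of the game is at least $\E Y_0$.

\emph{Step 2: the \textsc{inf} player.} Let $q^*$ be $Y$-greedy. If $\xi=0$, Lemma~\ref{lem:ver}(a) gives $J^c(p,q^*)\le\E Y_0$ for all $p$.

Otherwise $\kappa<\infty$, and we add a small probability of stopping, a standard device in undiscounted stopping games (compare \cite{RSV}). Fix $\varepsilon,\delta\in(0,1]$ and let $\Gamma=\{U\le Q+\varepsilon\}$. Put $q_n=(1-\delta)q^*_n+\delta$ at the signals of the \textsc{inf} player in $\Gamma$, and $q_n=q_n^*$ at all other times. On the event $\{\int_0^\infty\mu\1_\Gamma\,dt=\infty\}$ there are a.s.\ infinitely many such signals, as one sees by conditioning on $\G_\infty$. So $S_\infty=0$ there. Off this event, $\liminf_tY_t\ge Q_\infty=\xi$ by Lemma~\ref{lem:Q}. Thus Lemma~\ref{lem:ver}(a) applies with $V=Y$.

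Write $G=(M-L\vee U)^+$. At a modified signal $Y+H_n\ge U\wedge Y\ge U-\varepsilon$. If the signal is not shared, then $p_n=0$. If it is shared, \eqref{eq:w} also gives
\[
Y+H_n+\varepsilon\ge\max(M\wedge L,U)\ge M-G .
\]
In both cases
\[
\phi(p_n,1,Y)-H_n=p_nM+(1-p_n)U-(Y+H_n)\le\varepsilon+p_nG .
\]
As $\phi$ is affine in $q$ and $\delta\le q_n$, we get $e_n\le\varepsilon q_n+\delta p_nG_{T_n}$. At all other times $e_n\le0$. Both $\sum_nS_{T_n-}p_n$ and $\sum_nS_{T_n-}q_n$ are at most $1$. Hence
\[
J^c(p,q)\le\E Y_0+\varepsilon+\delta\kappa\qquad\text{for every }p,
\]
and $v^c=\E Y_0$.

If $M$ lies between $L$ and $U$, then $\kappa=0$ and we may take $\delta=1$. All the strategies used above can then be chosen pure.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:saddle}}

By Theorem~\ref{thm:main}, $Y$ is the value process for every overlap $b\le c$. By Lemma~\ref{lem:delta}(b), $\tau_A$ and $\sigma_B$ are $Y$-greedy for each such $b$. We treat (a) and (b) together. Put $a=c$ in case (a) and $a=0$ in case (b), so that both strategies are optimal for the overlap $a$.

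\emph{Optimality of $\sigma_B$.} Empty the window of the \textsc{inf} player outside $B$. This gives a game with rates $\lambda$ and $\mu\1_B$ and overlap $a\1_B$. Its value is at most $\E Y_0$, since $\sigma_B$ is still available. Let $W$ be its value process and $Q^B$ its process from Lemma~\ref{lem:Q}.

The process $Q$ is a subsolution for $\mu\1_Bh^2$, so $Q\le Q^B\le W$. The driver of the restricted game equals $f^a$ on $B$ and $\lambda h^1\ge f^a$ off $B$. Hence $W$ is a supersolution for $f^a$, and $W\ge Y$. Lemma~\ref{lem:comp}(b) gives $W=Y$, and so $Y\ge Q^B$.

By Lemma~\ref{lem:Q}, $\liminf_tY_t\ge\xi$ on $\{\int_0^\infty\mu\1_B\,dt<\infty\}$. Off this event $\sigma_B<\infty$ a.s., whatever the overlap. Lemma~\ref{lem:ver}(a) gives $J^b(p,\sigma_B)\le\E Y_0$ for all $p$ and all $b\le c$.

\emph{Optimality of $\tau_A$.} Now empty instead the window of the \textsc{sup} player outside $A$. This gives games with rates $\lambda\1_A$ and $\mu$ and overlaps $b\1_A$, and it leaves $Q$ unchanged. Since $b\Delta(Y)=0$ a.e.\ and $h^1(Y)=0$ off $A$, the process $Y$ is a solution for each of their drivers. Their value processes $V^b$ therefore satisfy $V^b\le Y$. As $\tau_A$ is still available, $\E V^a_0\ge\E Y_0$, and $V^a=Y$ by Lemma~\ref{lem:comp}(b).

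In case (a), Theorem~\ref{thm:main} for the restricted games gives $V^b=Y$ for all $b\le c$. In case (b), the tie condition gives $M\ge L$ a.e.\ on $A\cap\{c>0\}$, and Theorem~\ref{thm:converse} yields the same conclusion.

At a signal of the \textsc{sup} player in $A$, stopping is an optimal action for every continuation value $y\le Y$. At an unshared signal this holds because $y<L$. At a shared signal it holds because $M\wedge L=w(Y)\ge w(y)$. Thus, in the restricted game, $\tau_A$ is greedy for each of the finite-horizon approximations increasing to $V^b=Y$. By \eqref{eq:guarantee}, $J^b(\tau_A,q)\ge\E Y_0$ for all $q$. This proves (a) and (b).

\emph{Case (c).} Put $\underline\zeta_n=\inf_{t\ge n}U_t$ and $\overline\zeta_n=\sup_{t\ge n}(L_t\vee U_t\vee M_t)$. Then $\underline\zeta_n\uparrow\xi$ and $\overline\zeta_n\downarrow\xi$. On $[n,\infty)$, the martingale $\E[\underline\zeta_n\mid\G_t]$ is a solution for $\mu h^2$ lying below $\xi_t$, and $\E[\overline\zeta_n\mid\G_t]$ is a supersolution for $f^c$ lying above $\xi_t$. Comparing them with $Q^T$ and $Y^T$ on $[n,T]$ and letting $T\to\infty$ gives
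\[
\E[\underline\zeta_n\mid\G_t]\le Q_t\le Y_t\le\E[\overline\zeta_n\mid\G_t],\qquad t\ge n .
\]
Hence $Y_t\to\xi$ a.s., and $Y$ is dominated by a uniformly integrable martingale. Both parts of Lemma~\ref{lem:ver} apply with $V=Y$. They give $J^b(p,\sigma_B)\le\E Y_0\le J^b(\tau_A,q)$ for all $p$, $q$ and $b\le c$. \qed

\begin{thebibliography}{99}

\bibitem{BS} A.~N. Borodin and P.~Salminen, \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed., Birkh\"auser, 2002.

\bibitem{CL} S.~Christensen and K.~Lindensj\"o, \emph{General Markovian randomized equilibrium existence and construction in zero-sum Dynkin games for diffusions}, arXiv:2412.09087.

\bibitem{DW} P.~Dupuis and H.~Wang, \emph{Optimal stopping with random intervention times}, Adv. in Appl. Probab., 34 (2002), pp.~141--157.

\bibitem{Dynkin} E.~B. Dynkin, \emph{Game variant of a problem on optimal stopping}, Soviet Math. Dokl., 10 (1969), pp.~270--274.

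\bibitem{EV} E.~Ekstr\"om and S.~Villeneuve, \emph{On the value of optimal stopping games}, Ann. Appl. Probab., 16 (2006), pp.~1576--1596.

\bibitem{Gap} P.~V. Gapeev, \emph{Discounted nonzero-sum optimal stopping games under Poisson random intervention times}, Stochastics, 96 (2024), pp.~1862--1892.

\bibitem{Guo} I.~Guo, \emph{On Dynkin games with unordered payoff processes}, arXiv:2008.06882.

\bibitem{HK} T.~P. Hill and R.~P. Kertz, \emph{Stop rule inequalities for uniformly bounded sequences of random variables}, Trans. Amer. Math. Soc., 278 (1983), pp.~197--207.

\bibitem{HLW0} D.~Hobson, G.~Liang and E.~Wang, \emph{Callable convertible bonds under liquidity constraints and hybrid priorities}, arXiv:2111.02554.

\bibitem{HLW} D.~Hobson, G.~Liang and E.~Wang, \emph{Zero-sum Dynkin games under common and independent Poisson constraints}, arXiv:2411.07134. Statement numbers refer to the revised version.

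\bibitem{LR} R.-J. Lange and D.~Ralph, \emph{Poisson optimal stopping and its high-intensity limit}, arXiv:2612.14872.

\bibitem{LeSa} J.~Lempa and H.~Saarinen, \emph{A zero-sum Poisson stopping game with asymmetric signal rates}, Appl. Math. Optim., 87 (2023).

\bibitem{LS1} G.~Liang and H.~Sun, \emph{Dynkin games with Poisson random intervention times}, SIAM J. Control Optim., 57 (2019), pp.~2962--2991.

\bibitem{LS2} G.~Liang and H.~Sun, \emph{Risk-sensitive Dynkin games with heterogeneous Poisson random intervention times}, arXiv:2008.01787.

\bibitem{Pr} P.~E. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.

\bibitem{RSV} D.~Rosenberg, E.~Solan and N.~Vieille, \emph{Stopping games with randomized strategies}, Probab. Theory Related Fields, 119 (2001), pp.~433--451.

\bibitem{Sh} L.~S. Shapley, \emph{Stochastic games}, Proc. Natl. Acad. Sci. USA, 39 (1953), pp.~1095--1100.

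\end{thebibliography}

\end{document}
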